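# A Short Proof of a Corrected Error Bound for the Mixed-Precision Paterson–Stockmeyer Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed-precision Paterson–Stockmeyer method of Liu rests on a forward error bound for a matrix Horner recurrence whose precision changes at every step. We prove the bound, in corrected form, from a single scalar recurrence. The proof holds for arbitrary precisions for which the error constants are defined, and in any consistent norm in which the usual normwise bounds for a rounded sum and product are valid. It gives exactly Liu's constants when the matrix power and the leading coefficient are exact, which is the case that the original proof treats. The original statement also allows errors in these two matrices, and examples in IEEE arithmetic show that it is then false. The same short proof supplies the two missing terms, and the resulting constants are optimal to first order in the standard model.

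**Key words.** Paterson–Stockmeyer method, Horner's method, mixed precision, rounding error analysis, matrix polynomial

**MSC codes.** 65F60, 65G50

## 1. Introduction

The Paterson–Stockmeyer (PS) method [5] evaluates a polynomial $p_m(X)=\sum_{k=0}^m b_kX^k$ of an $n\times n$ matrix by grouping its terms into blocks of length $s$. With $b_k=0$ for $k>m$, this gives

$$
p_m(X)=\sum_{i=0}^{r}Y^iB_i,\qquad Y=X^s,\quad B_i=\sum_{j=0}^{s-1}b_{si+j}X^j,\quad r=\lfloor m/s\rfloor,
$$

and the outer sum is computed by Horner's rule in $Y$. Liu [4] observed that the early Horner steps can be run in low precision when the quantities $\|Y\|^i\|B_i\|$ decay quickly. His main theorem [4, Thm. 2.1] bounds the forward error of this process. Its proof [4, App. A] is an induction that carries a doubly indexed array of error constants and converts all the current ones to a new precision at each step. We know of no other proof of the mixed-precision bound.

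In a single precision the subject is classical. The scalar Horner rule is analysed by collecting the factors $1+\delta$ attached to each coefficient [2, sect. 5.1], and a bound for matrix polynomials is given in [3, Thm. 4.5]. Ahle and Knudsen [1, App. H] give a majorant bound for scalar straight-line programs. We take two ideas from this tradition: comparison with the polynomial formed from the magnitudes of the data, and postponing the simplification of rounding factors to the end. A direct transfer of the scalar analysis to matrices would represent each rounding as a perturbation of a factor, expand the result into perturbed matrix products, and apply a perturbation lemma for such products [2, sect. 3.7].

In this work we avoid both the array of constants and the perturbed products. We follow one number per step, namely *the error plus the majorant of the exact iterate*. This number also bounds the computed iterate, so a rounding of relative size $u$ multiplies it by at most $1+u$. It therefore obeys a scalar Horner recurrence, from which the constants can be read off.

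The theorem cannot be proved exactly as printed, because in that form it is false. Its hypotheses allow errors in $Y$ and $B_r$, but its proof and its constants leave them out. It is also stated for every consistent norm, although the proof uses normwise rounding bounds that fail in some of them. We make those rounding bounds an explicit assumption and allow errors in both $Y$ and $B_r$. Our theorem returns the printed constants when these two errors vanish, and otherwise adds only terms that are unavoidable in the standard model. All our comments on [4] refer to the arXiv version dated December 4, 2024.

Section 2 states the theorem and its consequence for the choice of precisions. Section 3 shows that the corrections are necessary, and Section 4 concludes. The complete proof of the theorem is in Appendix A and uses only the definitions and assumptions of Section 2.

We write $\|\cdot\|$ for a consistent matrix norm, so that $\|AB\|\le\|A\|\|B\|$, and $a\colon b$ for the integers from $a$ to $b$. Computed quantities carry a hat. Empty sums are $0$ and empty products are $1$.

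## 2. Rounding error analysis of the evaluation scheme

Let $\mathrm{fl}_j$ denote an operation performed with unit roundoff $u_j>0$, and put $\gamma_k^j=ku_j/(1-ku_j)$ for real $k\ge0$ with $ku_j<1$. All that we assume about the arithmetic is

$$
\|\mathrm{fl}_j(A+B)-(A+B)\|\le u_j\|A+B\|,\qquad
\|\mathrm{fl}_j(AB)-AB\|\le\gamma_n^j\|A\|\|B\|. \tag{2.1}
$$

These are the two estimates used in [4, App. A]. As there, they are applied to the operands as given, with no separate charge for a change of format.

In the standard model, each scalar operation commits a relative error $\delta$ with $|\delta|\le u_j$. The errors in (2.1) are then bounded entrywise by $u_j|A+B|$ and $\gamma_n^j|A||B|$ [2, sects. 2.2 and 3.5]. Hence (2.1) holds in every consistent absolute norm, including the $1$-, $\infty$-, and Frobenius norms. By equivalence of norms, it holds in any other consistent norm once each $u_j$ is replaced by $\kappa u_j$, for a constant $\kappa\ge1$ depending on the norm. For the $2$-norm, $\kappa=n$ suffices.

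Fix $\nu$ with $1\le\nu\le r$. The part of the PS scheme that runs in mixed precision evaluates

$$
q(X)=\sum_{i=\nu-1}^{r}Y^{i-\nu+1}B_i
$$

by the recurrence

$$
\widehat\varphi_r=\widehat B_r,\qquad
\widehat\varphi_{j-1}=\mathrm{fl}_{j-1}\bigl(\widehat B_{j-1}+\mathrm{fl}_j(\widehat Y\widehat\varphi_j)\bigr),\quad j=r,r-1,\dots,\nu,\qquad
\widehat q=\widehat\varphi_{\nu-1}. \tag{2.2}
$$

The constants listed in [4, Thm. 2.1] can be written as

$$
f_i=\frac{2u_i+\sum_{j=\nu}^{i}(nu_j+u_{j-1})}{u_{\nu-1}},\quad i=\nu-1\colon r-1,\qquad
f_r=\frac{\sum_{j=\nu}^{r}(nu_j+u_{j-1})}{u_{\nu-1}}. \tag{2.3}
$$

(For $r=\nu$ that list offers two values of $f_r$, and (2.3) is the smaller.) The next theorem, proved in Appendix A, requires no ordering of the precisions and no decay of the coefficients.

**Theorem 2.1.** *Assume (2.1), and suppose that $\|\widehat B_i-B_i\|\le u_i\|B_i\|$ for $i=\nu-1\colon r-1$ and that*

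$$
\|\widehat B_r-B_r\|\le\varepsilon\|B_r\|,\qquad \|\widehat Y-Y\|\le\eta\|Y\|,
$$

*where $\varepsilon,\eta\ge0$. Define*

$$
g_i=f_i+\frac{(i-\nu+1)\eta}{u_{\nu-1}},\quad i=\nu-1\colon r-1,\qquad
g_r=f_r+\frac{(r-\nu+1)\eta+\varepsilon}{u_{\nu-1}}. \tag{2.4}
$$

*If $g_iu_{\nu-1}<1$ for all $i$, then the matrix $\widehat q$ computed by (2.2) satisfies*

$$
\|\widehat q-q(X)\|\le\sum_{i=\nu-1}^{r}\gamma_{g_i}^{\nu-1}\,\|Y\|^{i-\nu+1}\|B_i\|. \tag{2.5}
$$

For $\varepsilon=\eta=0$ we have $g_i=f_i$, and (2.5) is exactly the inequality of [4, Thm. 2.1]. This is the case covered by the original proof. That proof bounds $\|\mathrm{fl}_j(\widehat Y\widehat\varphi_j)-Y\widehat\varphi_j\|$ by $\gamma_n^j\|Y\|\|\widehat\varphi_j\|$, which omits $(\widehat Y-Y)\widehat\varphi_j$, and its first step also omits $Y(\widehat B_r-B_r)$. The hypotheses printed in [4] are the case $\varepsilon=u_r$, $\eta=u_\nu$.

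The printed constants do hold under the printed hypotheses on the data if the products are slightly more accurate. Suppose that $u_\nu\le u_j$ for $j=\nu\colon r$ and that (2.1) holds with $\gamma_{n-2}^j$ in place of $\gamma_n^j$. In an absolute norm, pairwise summation achieves this for $n\ge6$, since its constant is $\gamma^j_{\lceil\log_2n\rceil+1}$ [2, sect. 3.1]. The number $n$ enters our proof only through (2.1), so we may replace it by $n-2$. This lowers $g_iu_{\nu-1}$ by $2\sum_{j=\nu}^iu_j$, which absorbs both extra terms in (2.4).

### 2.1. Choice of the precisions

The correction has little effect on the accuracy estimate that motivates the method. Take $\varepsilon=u_r$ and $\eta=u_\nu$ in Theorem 2.1, and write $u=u_{\nu-1}$. Suppose that $0<\|B_i\|\|Y\|\le\tau\|B_{i-1}\|$ for $i=\nu\colon r$, where $\tau<1$. Liu's choice of precisions is

$$
u_i=\frac{\|B_{\nu-1}\|\,u}{\|B_i\|\|Y\|^{i-\nu+1}},\qquad i=\nu\colon r.
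$$

It gives $u_{i-1}\le\tau u_i$, so by (2.3) and (2.4),

$$
g_iu\le(n+3)\sum_{j=\nu-1}^{i}u_j\le Nu_i,\qquad N=\frac{n+3}{1-\tau}.
$$

If $Nu_r<1$, then (2.5) and $g_{\nu-1}=2$ yield

$$
\|\widehat q-q(X)\|\le\frac{(r-\nu+1)N+2}{1-Nu_r}\,u\,\|B_{\nu-1}\|.
$$

Moreover, $\|q(X)\|\ge\|B_{\nu-1}\|(1-2\tau)/(1-\tau)$ by the triangle inequality. For small $\tau$ and $Nu_r$, the relative error is thus at most of order $(r-\nu+1)nu$, in agreement with [4, sect. 2].

## 3. Necessity of the corrections

This section plays no part in the proof of Theorem 2.1. Throughout it $s=\nu=1$. Sections 3.1 and 3.2 use IEEE arithmetic with rounding to nearest and ties to even.

### 3.1. Errors in the leading coefficient and in the power

Let $n=1$, $r=2$, $u=2^{-24}$, and $z=1+2^{-12}$. The number $z$ is representable in single precision, and $z^2=1+2^{-11}+u$ rounds to $z^2-u$.

First let $u_2=u$ and $u_1=u_0=2^{-53}$, and take

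$$
Y=\widehat Y=\widehat B_2=z,\qquad B_2=z+u,\qquad B_1=\widehat B_1=B_0=\widehat B_0=0.
$$

The hypotheses of [4, Thm. 2.1] hold. Only the first product is inexact, so $\widehat q=z^3-uz$, whereas $q=z^3+uz^2$. The error exceeds $2u$. But $f_2u_0=u+3\cdot2^{-53}$, so the printed bound is less than $1.001u$. Hence $\varepsilon$ cannot be dropped from (2.4).

Next let $u_2=u_1=u_0=u$, and take

$$
Y=z+u,\quad \widehat Y=z,\qquad B_2=z,\quad B_1=u,\quad B_0=u/2,\qquad \widehat B_i=B_i.
$$

Again the hypotheses hold. We obtain $\widehat\varphi_1=z^2-u$. The product $z\widehat\varphi_1=1+2^{-11}+2^{-12}+2^{-23}$ is exact, and the rounded addition of $u/2$ leaves it unchanged. Thus $\widehat q=z^3-uz$, while $q>z^3+3.5u$, and the error exceeds $4.5u$. Since $f_2=f_1=4$ and $f_0=2$, the printed bound is at most $\gamma_4^0q<4.01u$. Hence $\eta$ cannot be dropped either.

### 3.2. General consistent norms

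Let $n=2$, $r=1$, and $u_0=u_1=u=2^{-24}$, and take the exact data

$$
Y=\begin{bmatrix}1&1\\0&0\end{bmatrix},\qquad B_0=I,\qquad B_1=uI.
$$

Since $1+u$ rounds to $1$, we have $q-\widehat q=u\,\mathrm{diag}(1,0)$. Consider the matrix norm subordinate to the vector norm $K|x_1+x_2|+|x_2|$, where $K>0$. Then $\|Y\|=\|I\|=1$, so the printed bound does not depend on $K$. Applying $q-\widehat q$ to the unit vector $(1,-1)^T$ shows that $\|q-\widehat q\|\ge Ku$. The bound therefore fails for large $K$, and an assumption such as (2.1) is needed.

### 3.3. Sharpness in the standard model

For arbitrary $n$ and $r$, use the $1$-norm and take $Y=yI$ and $B_i=b_iI$ with $y>0$ and $b_i\ge0$. Let $\widehat Y=(1+\eta)Y$, $\widehat B_r=(1+\varepsilon)B_r$, and $\widehat B_i=(1+u_i)B_i$ for $i<r$. Sum inner products from left to right, and give every scalar operation in precision $u_j$ the error $\delta=u_j$. The standard model permits this, although IEEE arithmetic would not produce it. The $(1,1)$ entries $x_j$ of the $\widehat\varphi_j$ satisfy $x_r=(1+\varepsilon)b_r$ and

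$$
x_{j-1}=(1+u_{j-1})^2b_{j-1}+(1+u_{j-1})(1+\eta)(1+u_j)^n\,y\,x_j.
$$

Expanding and discarding the nonnegative terms of higher order gives

$$
\|\widehat q-q\|_1\ge\sum_{i=0}^r g_iu_0\,y^ib_i.
$$

Taking one $b_i$ nonzero at a time shows that each constant in (2.5) is optimal to first order in the standard model.

## 4. Conclusions

Adding the majorant of the exact Horner iterate to the error reduces the analysis of the mixed-precision PS scheme to one scalar recurrence. Under the rounding bounds (2.1), this gives Liu's constants for exact $Y$ and $B_r$, and the necessary corrections otherwise. The argument uses neither commutativity nor the form of the $B_i$, so it applies unchanged to Horner's rule with arbitrary matrix coefficients.

## Appendix A. Proof of Theorem 2.1

We treat $Y$ and the $B_i$ as arbitrary matrices, so after shifting indices we may assume $\nu=1$. Put $y=\|Y\|$ and, for $j=0\colon r$,

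$$
\varphi_j=\sum_{i=j}^rY^{i-j}B_i,\qquad
a_j=\sum_{i=j}^ry^{i-j}\|B_i\|,\qquad
t_j=a_j+\|\widehat\varphi_j-\varphi_j\|.
$$

The error to be bounded is $t_0-a_0$. Since $\|\varphi_j\|\le a_j$, we have $\|\widehat\varphi_j\|\le t_j$.

Let $S=\widehat B_{j-1}+\mathrm{fl}_j(\widehat Y\widehat\varphi_j)$ be the sum in (2.2) before it is rounded. Then

$$
S-\varphi_{j-1}=(\widehat B_{j-1}-B_{j-1})+Y(\widehat\varphi_j-\varphi_j)+(\widehat Y-Y)\widehat\varphi_j+\bigl(\mathrm{fl}_j(\widehat Y\widehat\varphi_j)-\widehat Y\widehat\varphi_j\bigr).
$$

The last two terms have norms at most $\eta yt_j$ and $\gamma_n^j(1+\eta)yt_j$. Taking norms and adding $a_{j-1}=\|B_{j-1}\|+ya_j$ gives

$$
a_{j-1}+\|S-\varphi_{j-1}\|\le(1+u_{j-1})\|B_{j-1}\|+(1+\eta)(1+\gamma_n^j)\,y\,t_j.
$$

The left-hand side is at least $\|S\|$, and $\|\widehat\varphi_{j-1}-S\|\le u_{j-1}\|S\|$ by (2.1). So $t_{j-1}$ is at most $1+u_{j-1}$ times the left-hand side, and

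$$
t_{j-1}\le(1+u_{j-1})^2\|B_{j-1}\|+w_j\,y\,t_j,\qquad w_j=(1+u_{j-1})(1+\eta)(1+\gamma_n^j).
$$

Starting from $t_r\le(1+\varepsilon)\|B_r\|$, this scalar Horner recurrence gives

$$
t_0\le\sum_{i=0}^rc_i\,y^i\|B_i\|,\qquad
c_i=(1+u_i)^2w_1\cdots w_i\quad(i<r),\qquad c_r=(1+\varepsilon)w_1\cdots w_r.
$$

Now $1+\gamma_n^j=1/(1-nu_j)$, and $1+x\le1/(1-x)$ for $0\le x<1$. Hence $c_i\le1/\prod_k(1-x_k)$, where by (2.3) and (2.4) the nonnegative numbers $x_k$ add up to $g_iu_0<1$. Since $\prod_k(1-x_k)\ge1-\sum_kx_k$, we obtain $c_i\le1/(1-g_iu_0)=1+\gamma_{g_i}^0$. Subtracting $a_0=\sum_{i=0}^ry^i\|B_i\|$ from the bound on $t_0$ gives (2.5). ∎

## References

[1] T. D. Ahle and J. B. T. Knudsen, *Fast evaluation of polynomials with rational preprocessing*, preprint, arXiv:2609.06022, 2026.

[2] N. J. Higham, *Accuracy and Stability of Numerical Algorithms*, 2nd ed., SIAM, Philadelphia, 2002.

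[3] N. J. Higham, *Functions of Matrices: Theory and Computation*, SIAM, Philadelphia, 2008.

[4] X. Liu, *Mixed-precision Paterson–Stockmeyer method for evaluating polynomials of matrices*, SIAM J. Matrix Anal. Appl., 46 (2025), pp. 811–835. Cited from arXiv:2312.17396, version dated December 4, 2024.

[5] M. S. Paterson and L. J. Stockmeyer, *On the number of nonscalar multiplications necessary to evaluate polynomials*, SIAM J. Comput., 2 (1973), pp. 60–66.
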